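# The Refund Method: Making Prior Data Harmless in Bandits, and What It Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms are often started with a log of earlier pulls, and one would like to promise that the log cannot make them worse. Existing warm-start methods have regret bounds that improve with data, but their regret itself can rise. We show that the promise can be kept, and we determine its price. Our wrapper, Refund, turns any black-box bandit algorithm into one whose expected regret never increases when a sample of any arm is added to the log. This holds exactly, on every instance and for logs of every size. On a fixed Bernoulli instance the promise is asymptotically free: Refund attains the optimal logarithmic regret given the log, including the constant. In the worst case it is not free. With $K$ arms, horizon $T$, and $n_{\min}$ samples of the least covered arm, the best regret compatible with the promise is $\tilde\Theta(T/\sqrt{n_{\min}+T/K})$. This can be $\sqrt K$ times the unconstrained optimum, and every algorithm attaining that optimum has an instance on which the log multiplies its regret by $\Omega(K)$.

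## Introduction

Few deployed bandit systems begin with no data. A website that adds an advertisement has records for the old ones, and a tutoring system that tries a new lesson has last year's results. Such logs are usually uneven, with many samples of some arms and none of others.

Mandel et al. (2015) asked for a way to give an arbitrary log to a black-box bandit algorithm without degrading it. They observed that correct samples from a single arm can hurt Thompson sampling, and they proposed holding the samples in queues until the algorithm requests them. Their regret bound worsens as the log grows, and they left very large logs as an open problem.

A complete answer should have three properties. First, more data should never increase the regret itself. A decreasing upper bound does not ensure this. Second, the data should be worth its full value: a logged sample that the algorithm needs should save the regret of collecting it. Third, the method should accept any algorithm, including heuristics and algorithms that exploit structure.

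In this paper we present Refund, a wrapper with these three properties, the second up to a statistical residual. We then show that such a residual is unavoidable. An algorithm that is never hurt by prior data can use only the smallest per-arm sample size in the worst case. It must also sometimes keep pulling an arm that the log has shown to be inferior. Refund matches both lower bounds up to logarithmic factors and an additive constant.

## Background

There are $K\ge2$ arms. Arm $i$ has an unknown reward distribution $\nu_i$ on $[0,1]$, with mean $\mu_i$ and gap $\Delta_i=\mu^*-\mu_i$, where $\mu^*=\max_j\mu_j$. A *learner* is given the horizon $T\ge4$ and a log with $n_i$ independent samples of each arm $i$. It then makes $T$ pulls $I_1,\dots,I_T$. Its regret is
$$R(n;\nu)=\mathbb E\sum_{t=1}^T\Delta_{I_t},$$
where the expectation includes the log. We write $e_i$ for the $i$th unit vector, $n_{\min}=\min_in_i$, and $\mathrm{kl}$ for the Bernoulli relative entropy. A Bernoulli instance is identified with its mean vector.

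A learner is **harmless** if $R(n;\nu)\le R(0;\nu)$ for all $n$ and $\nu$. It is **data-monotone** if
$$R(n+e_j;\nu)\le R(n;\nu)\qquad\text{for all }n,\ j\text{ and }\nu.$$
Data-monotone learners are harmless.

BASE denotes an arbitrary bandit algorithm that uses no log, and $R^{\rm BASE}(\nu)$ is its regret over $T$ rounds. We picture each arm as a tape of independent rewards. The first $n_i$ entries of tape $i$ form its queue of logged samples, and real pulls reveal the later entries.

## Refunding Prior Data

Whenever a queue answers a request of BASE, a real round is saved. The question is how to spend that round.

Plain replay spends it on running BASE for longer, which can be disastrous. Take UCB1, two arms that always pay 1 and 0, and a long log of the good arm. Every real round goes to the bad arm until the log runs out, so a long enough log gives regret $T$.

Refund instead fixes the length of BASE's run, so that the run does not depend on $n$. Each saved round becomes a *voucher* for the arm that BASE requested. Spending every voucher on its own arm would reproduce the regret without data. We therefore try to move each voucher to a better arm, using a small *audit* sample hidden from BASE.

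Two difficulties remain. The first is that new data may redirect a voucher from a very good arm to a slightly worse one. Algorithm 2 handles this by collecting only a cautious target gain $\psi$, which rises fast enough to pay for any redirection.

The second is that tests sometimes fail. When the arms are nearly tied, these failures cause a loss of first order in the gaps, while the available gains are of second order. Refund cancels the first-order loss by running the same rule on shuffled data and subtracting the result in its last round. A small bonus covers what is left.

**Algorithm 1: Refund**, with inputs BASE and an integer $p\ge2$

1. Repeat $T-3$ times. Let $i$ be the arm that BASE requests. Take the next entry of tape $i$, from the queue if possible and otherwise by pulling arm $i$. If its position on the tape is a multiple of $p$, hide it and leave the request pending. Otherwise give it to BASE.
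2. Let $N_i$ be the number of entries taken from tape $i$. Set
$$s_i=\min(N_i,n_i),\qquad m_i=\max(N_i,n_i),\qquad h_i=\lfloor m_i/p\rfloor .$$
3. For each arm $i$, replace the entries at positions $p,2p,\dots,h_ip$ by independent bits with those entries as their means. These are its *audit bits*.
4. For $k\ge1$ put $z_k=2Kk$, $h^k_j=\min(h_j,z_k^6)$, and $|h^k|=\sum_jh^k_j$. For each $i$ and each $k\le s_i$, pull an arm drawn from $u_{ik}=\text{Upgrade}(i,z_k,h^k)$.
5. Let $\bar u_{ik}$ be the average of $\text{Upgrade}(i,z_k,h^k)$ over all permutations of its $|h^k|$ input bits, pooled across arms.
6. Pull two independent uniform arms $A,A'$ and observe rewards $Y,Y'$. Draw the last arm from
$$\tfrac1K\mathbf 1+\sum_i\sum_{k\le s_i}\Big[z_k^{-10}|h^k|(Y-Y')(e_A-e_{A'})-(\bar u_{ik}-e_i)\Big].\tag{1}$$

**Algorithm 2: Upgrade$(i,z,h)$**, which reads the first $h_j$ audit bits of each arm $j$

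1. A *candidate* is a pair $c=(j,r)$ with $j\ne i$ and $1\le r\le\min(h_i,h_j)$. Let $\hat g_c$ be the mean of the first $r$ bits of $j$ minus the mean of the first $r$ bits of $i$. Set
$$w_c=10\sqrt{\frac{\ln z}{r}},\qquad \ell_c=\hat g_c-w_c,\qquad \lambda_c(x)=z^{-7}\Big(e^{(\ell_c-x)/(4w_c)}-1\Big)_+ .$$
2. Let $\psi$ be the least $x\ge0$ with $\sum_c\lambda_c(x)\le1$.
3. Return the distribution
$$e_i+\sum_{c=(j,r):\ \ell_c>\psi}\lambda_c(\psi)\,\frac{\psi}{\ell_c}\,(e_j-e_i).$$

Refund makes $\sum_i(N_i-n_i)_++\sum_is_i+3=T$ real pulls. The appendix checks that (1) is a probability distribution.

Let $N_i^{\rm BASE}$ count the pulls of arm $i$ when BASE is continued for $T$ steps on the non-audit entries. These counts have the same law as in an ordinary online run. Since $N_i-\lfloor N_i/p\rfloor\le N_i^{\rm BASE}$,
$$N_i\le\tfrac{p}{p-1}N_i^{\rm BASE}.\tag{2}$$

**Theorem 1.** *For every BASE and every $p\ge2$, Refund is data-monotone, and*
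$$R(0;\nu)\le\tfrac p{p-1}R^{\rm BASE}(\nu)+3 .$$

All proofs are in the appendix. For Theorem 1, we show that each voucher, together with its term in (1), has an expected gain that is nonnegative and nondecreasing in the audit counts. A larger log only adds vouchers and audit bits.

Some overhead relative to BASE is necessary. If BASE always pulls arm 1, a learner that is never worse than BASE must do the same on every Bernoulli instance.

**Theorem 2.** *There is an absolute constant $C$ such that Refund satisfies*
$$R(n;\nu)\le\mathbb E\sum_i\Big[\Delta_i(N_i-n_i)_++s_i\rho_i\Big]+C,$$
*where $s_i\rho_i=0$ if $s_i=0$, and otherwise*
$$\rho_i=\min\left\{\Delta_i,\ \min_j\left[\Delta_j+C\sqrt{\frac{p\ln^3(2Ks_i)}{\min(m_i,m_j)}}\,\right]\right\}.$$

The first term charges only for samples that BASE needs and the log lacks. The second says that each voucher does as well as any arm, up to the accuracy with which the two arms can be compared. Neither term grows with the log. The proof sums the guarantee of Algorithm 2 over the vouchers.

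**Optimal Savings** Take BASE to be KL-UCB (Garivier and Cappé 2011) with exploration level $\ln T+3\ln\ln T$, and let $p=1+\lceil\sqrt{\ln T}\rceil$.

**Theorem 3.** *This data-monotone learner has the following guarantees.*

*(a) On each Bernoulli instance with means in $(0,1)$, uniformly in $n$,*
$$R(n;\mu)\le\sum_{i:\Delta_i>0}\Delta_i\left(\frac{\ln T}{\mathrm{kl}(\mu_i,\mu^*)}-n_i\right)_++o(\ln T).$$
*This sum is also a lower bound, up to $o(\ln T)$, for every learner with $\sup_nR(n;\mu)=o(T^a)$ for all $a>0$ and all Bernoulli $\mu$.*

*(b) For $T\ge K$ and all $n$ and $\nu$,*
$$R(n;\nu)=O\left(1+\frac{T\ln^2T}{\sqrt{n_{\min}+T/K}}\right).$$

**Adaptively Collected Logs** Suppose that an unknown adaptive policy produced the log, so that $n$ is random. Theorem 2 still holds, with $n$ inside the expectation. Extending such a log adaptively raises the expected regret by at most $1/10$.

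**Computation** Only step 5 of Algorithm 1 is expensive. Replacing (1) by the uniform distribution gives a polynomial-time wrapper that is data-monotone up to an additive $(2K)^{-90}$.

## The Price of Doing No Harm

The bound in Theorem 3(b) depends only on the least covered arm, which may look wasteful. Suppose one arm is new and every other arm has at least $T\ln K$ samples. A learner can keep the empirically best old arm and run a minimax two-armed algorithm on it and the new arm (Audibert and Bubeck 2009). This gives regret $O(\sqrt T)$, whereas Theorem 3(b) gives $\tilde O(\sqrt{KT})$. No harmless learner can close this gap.

**Theorem 4.** *Let $T\ge K$. For every learner there is an arm $i$ such that the following hold for every $n$.*

*(a) If the learner is harmless, then*
$$\sup_\nu R(n;\nu)\ge\frac{T}{32\sqrt{n_i+T/K}} .$$

*(b) If $n_i=0$ and $\sup_\nu R(n;\nu)\le a\sqrt T$ with $1\le a<\sqrt T/16$, then some Bernoulli instance has*
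$$R(n;\mu)\ge\frac{\sqrt T}{20480\,a^2}\qquad\text{and}\qquad R(0;\mu)\le\frac{\sqrt T}{2K}.$$

Apply (a) to logs in which $i$ is the least covered arm. It shows that Theorem 3(b) is optimal among harmless learners for every list of sample sizes, in the worst case over their assignment to arms. Part (b) shows that a learner attaining $O(\sqrt T)$ in the example above is sometimes hurt by a factor $\Omega(K)$.

The idea is that, without data, some arm receives at most a $1/K$ share of the pulls when all arms are tied. Concentrating on that arm is right if it is slightly better than the rest, and harmful if it is slightly worse.

Algorithm 2 has a second feature that may look wasteful. It leaves some probability on arm $i$ even when the evidence against that arm is overwhelming. This too is forced.

**Theorem 5.** *Let $K=3$, $m\ge T$ and $\Delta=1/(4000\sqrt T)$. Consider the Bernoulli instance $\mu=(\frac12,\frac12,\frac12-\Delta)$ with log sizes $n=(m,0,m)$. For every data-monotone learner, some relabeling of the arms gives*
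$$R(n;\mu)\ge\frac{T}{24000\sqrt m}.$$

Discarding the empirically worse logged arm gives regret at most $T\Delta e^{-m\Delta^2}$ here. For $m=T^{3/2}$ this is $e^{-\Omega(\sqrt T)}$, while data-monotone learners pay $\Omega(T^{1/4})$. Theorem 2 gives the matching upper bound $\tilde O(T/\sqrt m)+O(1)$.

The proof asks where the pulls removed from arm 3 can go. They cannot go to arm 2, which might be worse still. If they all go to arm 1, then adding data on arm 2 restores the symmetry between arms 1 and 2. That hurts when arm 1 is slightly better, so the learner must keep some regret in reserve to give up at that point.

## Related Work

**Bandits with prior data** Feeding a black box from queues is due to Joulani, György, and Szepesvári (2013), and Mandel et al. (2015) applied it to prior data. Artificial Replay (Banerjee et al. 2022) uses the same mechanism and matches a full warm start for base algorithms that are independent of irrelevant data. Step 1 of Algorithm 1 builds on these methods.

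Shivaswamy and Joachims (2012) give UCB bounds that decrease with the log. Cheung and Lyu (2024) prove upper and lower bounds that also allow biased logs, and Sentenac, Lee, and Szepesvári (2025) balance optimism against pessimism. To our knowledge, no earlier work makes the regret itself monotone in the per-arm sample sizes while retaining optimal savings, or identifies the cost of doing so.

**Monotone learning** Viering, Mey, and Loog (2019) highlighted the problem of non-monotone learning curves. Pestov (2022) and Bousquet et al. (2022) constructed classifiers whose expected error never increases with sample size. We borrow from the latter the ideas of symmetrizing and of withholding a small gain to pay for rare errors.

Their sample sizes form a chain, along which one can maintain an incumbent. Ours form a partial order, and this produces the obstruction in Theorem 5. In ranking and selection it has long been known that enlarging one sample can hurt the natural rule (Tong and Wetzell 1979).

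**Safe improvement and other tools** Conservative bandits (Wu et al. 2016) and safe policy improvement (Laroche, Trichelair, and Tachet des Combes 2019) compare a learner with a fixed baseline, up to a tolerance. We compare it with its own performance on every smaller log.

The equation defining $\psi$ resembles multi-scale exponential weights (Bubeck et al. 2017). The bonus in (1) is a replicator step, whose expected improvement is classical (Börgers, Morales, and Sarin 2004). Rounding rewards to bits follows Agrawal and Goyal (2012). The proof of Theorem 4 is in the style of Lattimore (2015), and the converse in Theorem 3(a) is the argument of Lai and Robbins (1985).

## Conclusion

Any bandit algorithm can be made data-monotone while recovering the cost of the logged samples it uses, up to a statistical residual. The guarantee costs nothing in the leading logarithmic term. It can cost a factor $\sqrt K$ in the worst case, and it rules out exponentially small regret on some uneven logs.

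Our results are theoretical, and the constants are not tuned for practice. Open questions include reinvesting vouchers in further exploration when that is safe, and refunding data that informs an arm only through shared structure.

## Appendix

### One voucher

Fix $i$ and $z=z_k\ge4$. Give each arm $j$ an infinite sequence of independent Bernoulli$(\mu_j)$ bits. For $h\in\{0,\dots,z^6\}^K$, let $u(h)$ be the output of Algorithm 2 and let $\bar u(h)$ be its permutation average. Since $K\le z/2$, there are at most $z^7/2$ input bits and at most $z^7/2$ possible candidates.

For $c=(j,r)$ put $g_c=\mu_j-\mu_i$. Let $\mathcal E_{ik}$ be the event that every possible candidate satisfies
$$\ell_c\le g_c\le\ell_c+2w_c .$$
By Hoeffding's inequality, each candidate fails with probability at most $2e^{-rw_c^2}=2z^{-100}$. Hence $\Pr(\mathcal E_{ik}^c)\le z^{-93}$.

**Lemma 1.** *On $\mathcal E_{ik}$, the gain $V(h)=\langle u(h),\mu\rangle-\mu_i$ is nonnegative and nondecreasing in $h$. For $j\ne i$ with $r=\min(h_i,h_j)\ge1$,*
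$$V(h)\ge\mu_j-\mu_i-340\sqrt{\ln^3z/r}.$$

*Proof.* Candidates with $\ell_c\le0$ have weight zero for all $x\ge0$, so we ignore them. For the others put
$$a_c(x)=x\,\frac{g_c-\ell_c}{\ell_c}.$$
On $x\ge0$ this is nonnegative and nondecreasing. It is at most $2w_c$ wherever $\lambda_c(x)>0$, because there $x<\ell_c$.

If $\psi>0$, continuity gives $\sum_c\lambda_c(\psi)=1$. Therefore
$$V(h)=\psi+\sum_c\lambda_c(\psi)a_c(\psi)\ge\psi\ge0,$$
and this also holds when $\psi=0$.

Let $h'\ge h$ have level $\psi'$. Its candidate set contains that of $h$, so $\psi'\ge\psi$. Drop the nonnegative terms of the new candidates and use $a_c(\psi')\ge a_c(\psi)$. With sums over the old candidates, this gives
$$V(h')-V(h)\ge\psi'-\psi-\sum_c2w_c\big(\lambda_c(\psi)-\lambda_c(\psi')\big).$$
For almost every $x\ge\psi$,
$$\sum_c2w_c|\lambda_c'(x)|\le\tfrac12\sum_c\big(\lambda_c(x)+z^{-7}\big)\le1 .$$
Integrating from $\psi$ to $\psi'$ proves $V(h')\ge V(h)$.

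Finally, for $c=(j,r)$, the inequality $\lambda_c(\psi)\le1$ implies
$$\psi\ge\ell_c-4w_c\ln(1+z^7)\ge g_c-34w_c\ln z .\qquad\square$$

Put $Q(\mu)=\mathbb E(\mu_A-\mu_{A'})^2$ for independent uniform $A,A'$. The expected gain of a voucher, including its term in (1), is
$$\Gamma_{ik}(h;\mu)=\mathbb E_\mu\langle u(h)-\bar u(h),\mu\rangle+z^{-10}|h|\,Q(\mu).$$

**Lemma 2.** *For every value of the bits, $\bar u(h)$ puts mass at most $z^{-86}$ outside arm $i$. For every $\mu\in[0,1]^K$, the function $\Gamma_{ik}(\cdot;\mu)$ is nonnegative and nondecreasing.*

*Proof.* If $h=0$, then $u=\bar u=e_i$ and $\Gamma_{ik}=0$. Otherwise, let $B$ be the number of ones among the input bits. When all arms have the same mean, the bits are exchangeable, so
$$\bar u(h)=\mathbb E[u(h)\mid B].\tag{3}$$
Fix a value $b$ and take the common mean to be $b/|h|$. Then $b$ is a mode of $B$, so $\Pr(B=b)\ge1/(|h|+1)\ge z^{-7}$. On $\mathcal E_{ik}$ every $\ell_c$ is nonpositive, so $u(h)=e_i$. By (3), when $B=b$ the mass of $\bar u(h)$ outside $i$ is at most $z^{-93}/z^{-7}$. This proves the first claim, since $\bar u(h)$ is a fixed function of $h$ and $B$.

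For the second claim let $h'=h+e_j$, and define
$$d(\mu)=\mathbb E_\mu\big[u(h')-u(h)-\bar u(h')+\bar u(h)\big],\qquad D(\mu)=\langle d(\mu),\mu\rangle .$$
The coordinates of $d$ sum to zero. By (3), $d$ vanishes when all means are equal. Lemma 1 and the first claim give, for every $\mu$,
$$D(\mu)\ge-z^{-93}-2z^{-86}\ge-z^{-84}.\tag{4}$$

We now strengthen (4) near ties. Fix $\mu$ and let $\sigma=\max_j\mu_j-\min_j\mu_j$. If $\sigma=0$, then $D(\mu)=0$. Otherwise put
$$v=\frac{\mu-(\min_j\mu_j)\mathbf 1}{\sigma},\qquad \gamma=\frac{\min_j\mu_j}{1-\sigma},\qquad \mu(t)=(1-t)\gamma\mathbf 1+tv,$$
with $\gamma=0$ if $\sigma=1$. Then $\mu(t)\in[0,1]^K$ for $t\in[0,1]$, and $\mu(\sigma)=\mu$. Let $\phi(t)=\langle d(\mu(t)),v\rangle$. The two properties of $d$ give $D(\mu(t))=t\phi(t)$ and $\phi(0)=0$.

The function $\phi$ is the expectation of a function of at most $z^7/2$ independent bits, bounded by 2 in absolute value. The mean of each bit is affine in $t$, with slope in $[-1,1]$. The expectation is affine in each bit's mean separately, and each mixed second derivative is at most 8 in absolute value. Hence $|\phi''|\le2z^{14}$, and
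$$G(t)=\frac{\phi(t)}t=\int_0^1\phi'(ts)\,ds$$
is $z^{14}$-Lipschitz.

For $t\ge z^{-28}$, (4) gives $G(t)=D(\mu(t))/t^2\ge-z^{-28}$. The Lipschitz bound then gives $G(t)\ge-2z^{-14}$ for all $t\in(0,1]$. Thus
$$D(\mu)\ge-2z^{-14}\sigma^2 .$$
On the other hand, $Q(\mu)\ge2\sigma^2/K^2\ge8\sigma^2/z^2$. Therefore
$$\Gamma_{ik}(h';\mu)-\Gamma_{ik}(h;\mu)=D(\mu)+z^{-10}Q(\mu)\ge(8z^{-12}-2z^{-14})\sigma^2\ge0 .$$
Nonnegativity follows from $\Gamma_{ik}(0;\mu)=0$. $\square$

### Proof of Theorem 1

Each bracket in (1) has coordinate sum zero. By Lemma 2, its coordinates and its inner product with $\mu$ are at most $z_k^{-3}/2+z_k^{-86}\le z_k^{-3}$ in absolute value. Also
$$\sum_i\sum_{k\ge1}z_k^{-3}\le0.16/K^2<1/K,\tag{5}$$
so (1) is a distribution.

Use the same tapes and internal randomness for all $n$. The vector $N$ depends only on the non-audit entries and the randomness of BASE. It is therefore the same for all $n$, and it is independent of the audit bits. Those bits are independent, with mean $\mu_j$ for arm $j$. Conditioning on $N$ and adding the mean rewards of steps 1, 4 and 6 gives
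$$T\mu^*-R(n;\nu)=\mathbb E\sum_iN_i\mu_i+\frac3K\sum_i\mu_i+\mathbb E\sum_i\sum_{k\le s_i}\Gamma_{ik}(h^k;\mu).$$
The first two terms do not depend on $n$. For fixed $N$, both $s_i$ and $h^k$ are nondecreasing in $n$. Lemma 2 now gives data-monotonicity.

When $n=0$ there are no vouchers, so $R(0;\nu)\le\mathbb E\sum_iN_i\Delta_i+3$. Inequality (2) completes the proof. $\square$

### Proof of Theorem 2

Step 1 incurs regret $\sum_i\Delta_i(N_i-n_i)_+$, and step 6 incurs at most 3. On $\mathcal E_{ik}$, Lemma 1 bounds the regret of voucher $(i,k)$ by $\Delta_i$. For each $j\ne i$ with $\min(h_i,h_j)\ge1$, it also gives the bound
$$\Delta_j+340\ln^{3/2}z_k\left(\frac1{\sqrt{\min(h_i,h_j)}}+z_k^{-3}\right).$$

If $\min(m_i,m_j)\ge p$, then $\min(h_i,h_j)\ge\min(m_i,m_j)/(2p)$. If $\min(m_i,m_j)<p$ or $j=i$, the corresponding term in $\rho_i$ is at least $\Delta_i$ and adds no requirement. Since $z_k\le2Ks_i$, the voucher's regret is at most
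$$\rho_i+340z_k^{-3}\ln^{3/2}z_k+\mathbf 1\{\mathcal E_{ik}^c\}$$
for $C\ge500$. The expectations of the last two terms sum to $O(1)$ over all $i$ and $k$. $\square$

This argument holds simultaneously for all $n$ on the same tapes. An adaptive logging policy reveals prefixes of the tapes, so the bound also applies to its logs.

For two nested logs, Lemma 1 shows that steps 1 and 4 together lose at most $\sum_{i,k}z_k^{-93}\le(2K)^{-90}$ in expectation. By (5), the last round loses at most $0.32/K^2\le0.08$. These estimates prove the claims about adaptive logs and about the simplified wrapper.

### A change of measure

Fix a learner and $n$. Let $q_j$ and $q_j'$ be the expected fractions of its $T$ pulls that go to arm $j$ under Bernoulli instances $\mu$ and $\mu'$. Treat the log as forced pulls. The fundamental inequality of Garivier, Ménard, and Stoltz (2019) then states that
$$\mathrm{kl}(q_j,q_j')\le\sum_i(n_i+Tq_i)\,\mathrm{kl}(\mu_i,\mu_i').\tag{6}$$

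If all means lie in $[1/4,3/4]$, the right side is at most $6W$, where
$$W=\sum_i(n_i+Tq_i)(\mu_i-\mu_i')^2 .$$
Relative entropy dominates both twice the squared difference and the squared Hellinger distance. Hence
$$|q_j-q_j'|\le\sqrt{3W},\qquad\big|\sqrt{q_j}-\sqrt{q_j'}\big|\le\sqrt{6W}.\tag{7}$$

### Proof of Theorem 3

Let $f=\ln T+3\ln\ln T$, and let $\hat\mu_{i,r}$ be the mean of the first $r$ non-audit entries of tape $i$. KL-UCB tries each arm once and then pulls an arm maximizing the index $\max\{x:r\,\mathrm{kl}(\hat\mu_{i,r},x)\le f\}$. For a fixed arm, the probability that its index falls below its mean for some $r\le T$ is at most $e\lceil f\ln T\rceil e^{-f}=O(1/T)$ (Garivier and Cappé 2011, Theorem 10).

Let $\mathcal G$ be the event that this does not happen for a fixed optimal arm, and that $|\hat\mu_{i,r}-\mu_i|\le\sqrt{2\ln T/r}$ for all $i$ and $r\le T$. For $T\ge K$ we have $\Pr(\mathcal G^c)=O(1/T)$. The sum in Theorem 2 is at most $\sum_iN_i\Delta_i\le T$, so $\mathcal G^c$ contributes $O(1)$.

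On $\mathcal G$, an arm with $r\ge1$ samples is pulled only if its index is at least $\mu^*$. Pinsker's inequality and $f\le4\ln T$ then give $r\Delta_i^2\le8\ln T$. By (2),
$$N_i\Delta_i^2\le18\ln T.\tag{8}$$

*Part (b).* By (8) and Cauchy–Schwarz, $\sum_iN_i\Delta_i\le\sqrt{18KT\ln T}$. If $n_{\min}\ge1$, every arm with $N_i>n_i$ has $\Delta_i\le\sqrt{18\ln T/n_{\min}}$. Choosing $j$ optimal gives $\rho_i=O(\ln^2T/\sqrt{n_{\min}})$. So the sum in Theorem 2 is also $O(T\ln^2T/\sqrt{n_{\min}})$. The smaller of the two bounds proves (b).

*Part (a), upper bound.* Fix a suboptimal $i$ and $0<\xi<\Delta_i$, and let $r_0=f/\mathrm{kl}(\mu_i+\xi,\mu^*)$. If $r>r_0$ and $\hat\mu_{i,r}\le\mu_i+\xi$, the index is below $\mu^*$. So on $\mathcal G$,
$$N_i^{\rm BASE}\le1+r_0+\#\{r:\hat\mu_{i,r}>\mu_i+\xi\}.$$
The last term has expectation at most $1/(2\xi^2)$. Since $p\to\infty$, using (2) and letting $\xi\downarrow0$ gives, uniformly in $n$,
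$$\mathbb E(N_i-n_i)_+\le\big(\ln T/\mathrm{kl}(\mu_i,\mu^*)-n_i\big)_++o(\ln T).$$

On $\mathcal G$, every suboptimal arm has $N_i=O(\ln T)$. For large $T$, some optimal arm $j$ therefore has $N_j\ge N_i$, so $\min(m_i,m_j)\ge s_i$. Hence
$$s_i\rho_i\le C\sqrt{p\,s_i\ln^3(2Ks_i)}=o(\ln T).$$
Optimal arms have $\rho_i=0$.

*Part (a), lower bound.* Obtain $\mu'$ by raising the suboptimal mean $\mu_i$ to $\mu^*+\xi<1$. The assumption on the learner gives $q_i\to0$ and $1-q_i'=o(T^{a-1})$ for every $a>0$, uniformly in $n$. By (6),
$$(n_i+Tq_i)\,\mathrm{kl}(\mu_i,\mu^*+\xi)\ge(1-q_i)\ln\frac1{1-q_i'}-\ln2\ge(1-o(1))\ln T .$$
Let $\xi\downarrow0$, use $Tq_i\ge0$, and sum $\Delta_iTq_i$ over $i$. $\square$

### Proof of Theorem 4

Consider the Bernoulli instance with all means $1/2$. Choose an arm $i$ whose expected fraction of pulls without data is $q^0\le1/K$. Let $q$ be its fraction with log sizes $n$.

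Suppose $q\le1/2$, and raise $\mu_i$ by
$$x=\min\left\{\frac14,\ \frac1{8\sqrt{n_i+qT}}\right\}.$$
By (7), its fraction stays below $1/2+\sqrt3/8<3/4$. Therefore
$$\sup_\nu R(n;\nu)\ge\min\left\{\frac T{16},\ \frac T{32\sqrt{n_i+qT}}\right\}.\tag{9}$$

*Part (a).* Lower $\mu_i$ alone from $1/2$ by $y>0$. The regret is $yT$ times the fraction of pulls of arm $i$. Harmlessness says that this fraction is no larger with the log than without it. Both fractions are polynomials in $y$, so letting $y\downarrow0$ gives $q\le q^0\le1/K$. Now apply (9).

*Part (b).* Either $q>1/2$ or (9) applies. In both cases $q\ge1/(1024a^2)$. Lower $\mu_i$ alone by $y=1/(5\sqrt T)$. Since $n_i=0$, we have $6W\le q/4$. By the second inequality in (7), the new fraction is at least $q/4$. The same argument without data gives a new fraction of at most $9q^0/4$. Multiplying by $yT$ proves both bounds. $\square$

### Proof of Theorem 5

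Relabel the arms uniformly at random before running the learner. This preserves data-monotonicity and averages the regret over relabelings. We may therefore assume that the learner is symmetric.

Let $\mu(x)=(\frac12,\frac12-x,\frac12-\Delta)$, and let $q_j(n;x)$ be the expected fraction of pulls of arm $j$ on this instance. Put $n=(m,0,m)$ and $n'=(m,m,m)$.

*Comparison with the empty log.* With no data and equal means, each fraction is $1/3$. Moving to $\mu(20\Delta)$ changes each fraction by at most $20\Delta\sqrt{3T}<0.01$, by (7). Hence
$$20\Delta T\,q_2(n;20\Delta)\le R(n;\mu(20\Delta))\le R(0;\mu(20\Delta))\le21\Delta T\left(\tfrac13+0.01\right).$$
So $q_2(n;20\Delta)\le0.37$. Arm 2 has no logged samples, so (7) also gives
$$q_2(n;x)\le0.38\qquad\text{for }0\le x\le20\Delta.\tag{10}$$

*Comparison with the full log.* Put $\theta=q_3(n;0)$, so that $R(n;\mu(0))=T\Delta\theta$. Data-monotonicity at $\mu(0)$ gives $q_3(n';0)\le\theta$. Symmetry then gives $q_2(n';0)\ge(1-\theta)/2$.

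Let $y=1/(400\sqrt m)$, which is at most $10\Delta$. Since $y\sqrt{3(m+T)}<0.01$, inequality (7) gives
$$q_2(n';y)\ge0.49-\theta/2,\qquad q_3(n;y)\le\theta+y\sqrt{3T}.$$
Data-monotonicity at $\mu(y)$ and (10) now imply
$$y(0.49-\theta/2)\le\frac{R(n';\mu(y))}T\le\frac{R(n;\mu(y))}T\le0.38y+\Delta\theta+0.001y .$$
Thus $0.1y\le\theta(\Delta+y/2)\le6\Delta\theta$, and
$$R(n;\mu(0))=T\Delta\theta\ge\frac{Ty}{60}=\frac{T}{24000\sqrt m}.\qquad\square$$
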